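# Conservatism versus Computation in Data-driven Gain Analysis of LPV Systems: A Finite-Horizon Capacity Bound, Optimal under Randomized SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how conservatism trades against computation in verifying an $\ell_2$-gain bound of a linear parameter-varying (LPV) system. We assume noise-free data, shifted-affine scheduling dependence, constant feedthrough and no rate bounds. A test must reject if the bound fails over horizon $L$ on the scheduling polytope, and accept if it holds, with a fixed factor to spare, on an enclosing simplex. The barycentric coordinates of the simplex define a communication channel with Shannon capacity $\mathsf C$. For every $r>\mathsf C$, we give a randomized test with running time $2^{rL}$ times a polynomial. Under the randomized strong exponential time hypothesis (SETH), no test for multivariable systems of unrestricted order attains $r<\mathsf C$. For the infinite horizon and scalar scheduling, we prove an unconditional counterpart. Up to a factor two in the gain, an S-procedure loses at most a factor $2\sqrt{n_{\rm x}\tau}$ in the scheduling range, where $n_{\rm x}$ is the state dimension and $\tau$ the nominal time constant. Already for four states, every semialgebraic sufficient condition loses order $\sqrt\tau$ in the worst case.

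## I. Introduction

Finite-horizon dissipativity of a linear time-invariant (LTI) system can be decided from one measured trajectory by a single definiteness check [2]. Verhoek, Berberich, Haesaert, Allgöwer and Tóth [1] extended this to LPV systems, where the check must succeed along every admissible scheduling trajectory. They propose three implementations. A convex hull argument uses exponentially many vertex trajectories. An S-procedure is cheap, but its conservatism is not quantified. A sampling method gives no guarantee for the trajectories that were not drawn. Their comparison by simulation leaves open how much conservatism must be accepted for a given amount of computation.

Following Ben-Tal and Nemirovski [3], we measure conservatism by how much the scheduling set must be enlarged before a test is guaranteed to succeed. Their matrix cube theorem gives such a guarantee relative to quadratic Lyapunov analysis, whereas we compare with the true system property. For the circle criterion, a related question of Megretski on circulant matrices has a negative answer [4]. Stability under switching is NP-hard to decide [5] and is not semialgebraic [6], and Lyapunov functions of bounded complexity do not suffice for it [7]. Converging bounds on the gain are given in [8]. Sampling bounds the probability of a violation [9], and sampling from an amplified distribution strengthens this bound [10]. To our knowledge, matching upper and lower bounds on the cost of a prescribed level of conservatism were not known.

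Our contributions are as follows.

- **C1:** A test that turns random samples into a statement about *all* scheduling trajectories. Its exponent is arbitrarily close to a channel capacity (Theorem 1).
- **C2:** A proof that, under randomized SETH, no algorithm for systems of unrestricted order has a smaller exponent (Theorem 2). Under a weaker hypothesis, the best polynomial-time conservatism for scalar scheduling is $\sqrt L$ up to a logarithmic factor (Theorem 3).
- **C3:** An unconditional square-root law in the time constant, for infinite-horizon criteria of finite size and scalar scheduling (Theorem 4).

The proofs use existing tools. The change of measure is that of strong converses in information theory [12], and C1 parallels channel resolvability [13]. Kronecker moments are used in [14], and encodings of satisfiability in matrix products in [5], [15]. Our verifier is the Aaronson–Wigderson protocol [16] in streaming form [17]. That protocol was brought to SETH-based inapproximability in [18]. The new step is to view the scheduling signal as the input of a channel, so that one quantity governs both the algorithm and the lower bound.

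Section II states the problem and Section III gives the representation. Sections IV–VI establish C1–C3. Examples and conclusions follow in Sections VII and VIII.

### A. Notation

We write $|x|$ for the Euclidean norm and $|x|_P^2=x^\top Px$. The spectral norm of a matrix and the $\ell_2$-norm of a signal are written $\|\cdot\|$, with $\|z\|_P^2=\sum_k|z_k|_P^2$. The spectral radius is $\varrho$, stacking is denoted by $\mathrm{col}$, and $\log$ has base two.

## II. Problem setting

Consider the shifted-affine system

$$y_k+\sum_{i=1}^{n_{\rm a}}a_i(p_{k-i})y_{k-i}=b_0u_k+\sum_{i=1}^{n_{\rm b}}b_i(p_{k-i})u_{k-i},\tag{1}$$

where $u_k\in\mathbb R^{n_{\rm u}}$, $y_k\in\mathbb R^{n_{\rm y}}$, and $a_i,b_i$ are affine matrix functions. The feedthrough $b_0$ is constant, as in the examples of [1]. The scheduling signal varies arbitrarily in a full-dimensional polytope $\mathbb P\subset\mathbb R^{n_{\rm p}}$ with rational vertices.

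For $p=(p_1,\dots,p_L)$, let $T(p)$ be the matrix that maps $\mathrm{col}(u_1,\dots,u_L)$ to $\mathrm{col}(y_1,\dots,y_L)$ under zero initial conditions. For a compact set $\mathbb X$, put

$$\gamma_L(\mathbb X)=\max_{p\in\mathbb X^L}\|T(p)\|,\qquad \gamma_\infty(\mathbb X)=\sup_L\gamma_L(\mathbb X).$$

Then $\gamma_L(\mathbb P)\le\gamma$ is $L$-dissipativity in the sense of [1] for $(Q,S,R)=(\gamma^2I,0,-I)$.

*Remark 1 (Other supply rates).* If $R\prec0$ and $\tilde Q=Q-SR^{-1}S^\top\succ0$, the supply equals $|u|^2_{\tilde Q}-|y+R^{-1}S^\top u|^2_{-R}$. This is a gain condition after a constant change of variables. Plain passivity, for which $R=0$, is not covered.

An *instance* consists of $n_{\rm a}$, $n_{\rm b}$, the horizon $L$, a rational $\gamma>0$, and a rational data-dictionary $\{u_k,p_k,y_k\}_{k=1}^N$ of (1) that is persistently exciting in the sense of Section III. Its size $\sigma$ is its bit length plus $L$.

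**Definition 1 (Test with prescribed conservatism).** Let $\mathbb S\supseteq\mathbb P$ be a simplex with rational vertices, and let $\Gamma>1$. An *$(\mathbb S,\Gamma)$-test* is an algorithm that, with error probability at most $1/3$,

1. rejects if $\gamma_L(\mathbb P)>\gamma$;
2. accepts if $\gamma_L(\mathbb S)\le\gamma/\Gamma$.

The first requirement is soundness, and the second limits conservatism. The basic case is $\mathbb P=[-1,1]$ and $\mathbb S=[-\kappa,\kappa]$.

Let $\mathrm{SAT}(K,c)$ be the satisfiability problem for formulas with $m$ variables and at most $cm$ clauses of at most $K$ literals. We use the following standard hypotheses [19] about bounded-error randomized algorithms. By sparsification [20], they are equivalent to their usual forms.

**Hypothesis 1 (Randomized SETH).** For every $\eta>0$ there are $K,c$ such that $\mathrm{SAT}(K,c)$ cannot be solved in time $O(2^{(1-\eta)m})$.

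**Hypothesis 2 (Randomized exponential time hypothesis).** There are $\eta>0$ and $K,c$ such that $\mathrm{SAT}(K,c)$ cannot be solved in time $O(2^{\eta m})$.

*Problem statement.* Given $\mathbb P$, $\mathbb S$ and $\Gamma$, find the infimum of the $r$ for which an $(\mathbb S,\Gamma)$-test runs in time $2^{rL}\mathrm{poly}(\sigma)$.

## III. Data-driven LPV representation

Let $n_{\rm r}=\max(n_{\rm a},n_{\rm b})$. Let $\varphi_k$ stack $u_k$, the vectors $\mathrm{col}(1,p_{k-i})\otimes y_{k-i}$ for $1\le i\le n_{\rm a}$, and the vectors $\mathrm{col}(1,p_{k-i})\otimes u_{k-i}$ for $1\le i\le n_{\rm b}$. Then (1) reads $y_k=\Theta\varphi_k$.

Let $\Phi$ and $Y$ have the columns $\varphi_k$ and $y_k$ for $n_{\rm r}<k\le N$. We call the data *persistently exciting* if $\Phi$ has full row rank. In that case $\Theta=Y\Phi^\top(\Phi\Phi^\top)^{-1}$. Exact data and a model thus differ by a linear solve, and our results also apply to model-based analysis.

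Set missing coefficients and $x^{n_{\rm r}+1}$ to zero. The realization (cf. [21])

$$y_k=x_k^1+b_0u_k,\qquad x^i_{k+1}=x^{i+1}_k-a_i(p_k)y_k+b_i(p_k)u_k$$

has $n_{\rm x}=n_{\rm r}n_{\rm y}$ states. Since $b_0$ is constant, it has the form

$$\mathrm{col}(x_{k+1},y_k)=M(p_k)\,\mathrm{col}(x_k,u_k)\tag{2}$$

with $M$ affine. We denote its state matrix by $A(p)$.

**Lemma 1 (Structure and moments).** The matrix $T(p)$ is affine in each $p_k$ separately and can be evaluated in polynomial time. Let $v_1,\dots,v_L$ be independent with a given finitely supported rational distribution. For fixed $d$, both $\mathbb E[T(v)^\top T(v)]$ and $\mathbb E\operatorname{tr}[(T(v)^\top T(v))^d]$ are computable in polynomial time.

*Proof.* Step $k$ of (2) overwrites $x$ and $y_k$ in $\mathrm{col}(x,u_1,\dots,u_L,y_1,\dots,y_L)$. This is multiplication by an affine matrix $U_k(p_k)$. Hence $T(p)=E_{\rm o}U_L(p_L)\cdots U_1(p_1)E_{\rm i}$ with constant selection matrices $E_{\rm o},E_{\rm i}$. By independence,

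$$\mathbb E[T(v)^{\otimes2d}]=E_{\rm o}^{\otimes2d}\,\mathbb E[U_L(v_L)^{\otimes2d}]\cdots\mathbb E[U_1(v_1)^{\otimes2d}]\,E_{\rm i}^{\otimes2d}.$$

The required quantities are sums of entries of such matrices. ∎

## IV. From sampled to worst-case dissipativity

### A. The scheduling channel

Let $\mathcal V$ be the vertex set of $\mathbb S$. Each point $p\in\mathbb S$ has barycentric coordinates $W(v|p)$, $v\in\mathcal V$. They are affine in $p$ and form a probability distribution with mean $p$.

Regard $W$ as a memoryless channel whose inputs are the vertices of $\mathbb P$ and whose outputs lie in $\mathcal V$. Its capacity is

$$\mathsf C=\max_\mu\sum_{p,v}\mu(p)W(v|p)\log\frac{W(v|p)}{\sum_{p'}\mu(p')W(v|p')},\tag{3}$$

where $\mu$ ranges over the input distributions. We use two classical facts [11, Sections 4.5 and 5.6].

**(F1)** There is a distribution $\pi^*$ on $\mathcal V$ with relative entropy $D(W(\cdot|p)\,\|\,\pi^*)\le\mathsf C$ for every input $p$.

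**(F2)** For $0<r<\mathsf C$, there are $E>0$ and a dyadic input distribution with the following property. Draw $2^{\lfloor rn\rfloor}$ codewords of length $n$ with independent letters from it. For each message, the error probability of maximum-likelihood decoding, averaged over the codebook, is at most $2^{-En}$. Moreover, for large $n$, some code of this size has error probability at most $1/2$ for every message.

For a strictly positive distribution $\pi$ on $\mathcal V$ and $s>1$, put

$$\mathsf C_s=\max_{p\in\mathbb P}\,(s-1)\log\sum_v\pi(v)\left(\frac{W(v|p)}{\pi(v)}\right)^{s/(s-1)}.\tag{4}$$

The sum is convex in $p$, so the maximum is attained at a vertex. At each vertex, the expression is a Rényi divergence and tends to $D(W(\cdot|p)\|\pi)$ as $s\to\infty$. By (F1), we can therefore make $\mathsf C_s$ smaller than any given $r>\mathsf C$, by taking $\pi$ dyadic and close to $\pi^*$, and then $s$ large.

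Below, $\mathbb E_\pi$ and $\Pr_\pi$ refer to a trajectory $v\in\mathcal V^L$ with independent entries of law $\pi$.

**Lemma 2 (Transfer inequality).** For every nonnegative convex function $\phi$ and every $p\in\mathbb P^L$,

$$\phi(T(p))^s\le2^{L\mathsf C_s}\,\mathbb E_\pi[\phi(T(v))^s].\tag{5}$$

*Proof.* Let $Z(v)=\prod_kW(v_k|p_k)/\pi(v_k)$. Since $T$ is affine in each $p_k$, we have $T(p)=\mathbb E_\pi[Z(v)T(v)]$, and $\mathbb E_\pi Z=1$. The inequalities of Jensen and Hölder give

$$\phi(T(p))^s\le\big(\mathbb E_\pi[Z\phi(T(v))]\big)^s\le\big(\mathbb E_\pi Z^{s/(s-1)}\big)^{s-1}\,\mathbb E_\pi[\phi(T(v))^s].$$

The first factor is a product over $k$, and it is at most $2^{L\mathsf C_s}$ by (4). ∎

### B. Dissipativity verification via sampling and one moment

Samples can miss rare trajectories with a very large gain. One exactly computed moment controls their contribution.

**Proposition 1 (Sampling test).** Fix $\pi$, integers $d\ge s\ge2$, $\Gamma\in(1,2]$ and $\beta\in(0,1)$. Put

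$$\theta=\frac s{2d},\qquad r_0=\frac{\mathsf C_s}{1-\theta},\qquad\gamma'=\frac\gamma\Gamma,\qquad\beta_0=\frac{(\Gamma-1)^{2s}\,2^{-r_0L}}{Ln_{\rm u}}.$$

Draw $N_{\rm s}\ge\ln(1/\beta)/\beta_0$ independent trajectories $v^{(i)}$ with law $\pi^{\otimes L}$. Accept if and only if

$$\mathbb E_\pi\operatorname{tr}[(T(v)^\top T(v))^d]\le Ln_{\rm u}\gamma'^{\,2d},\tag{6a}$$

$$T(v^{(i)})^\top T(v^{(i)})\preceq\gamma'^{\,2}I,\qquad i=1,\dots,N_{\rm s}.\tag{6b}$$

If $\gamma_L(\mathbb S)\le\gamma/\Gamma$, the test always accepts. If $\gamma_L(\mathbb P)>\gamma$, it accepts with probability at most $\beta$.

*Proof.* The first claim is immediate. For the second, normalize $\gamma'=1$. We may assume (6a), since otherwise the test rejects. Then $\mathbb E_\pi\|T(v)\|^{2d}\le Ln_{\rm u}$.

Let $\mathcal B=\{v:\|T(v)\|>1\}$ and $\phi(T)=\max(\|T\|-1,0)$. By Hölder's inequality,

$$\mathbb E_\pi[\phi(T(v))^s]\le\mathbb E_\pi[\|T(v)\|^s1_{\mathcal B}]\le(Ln_{\rm u})^\theta\,{\Pr}_\pi(\mathcal B)^{1-\theta}.$$

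Suppose that $\Pr_\pi(\mathcal B)\le\beta_0$. Since $\theta\le1/2$, Lemma 2 gives, for all $p\in\mathbb P^L$,

$$\phi(T(p))^s\le(Ln_{\rm u})^{2\theta-1}(\Gamma-1)^{2s(1-\theta)}\le(\Gamma-1)^s.$$

This means $\gamma_L(\mathbb P)\le\Gamma=\gamma$, a contradiction. Hence $\Pr_\pi(\mathcal B)>\beta_0$, and all samples miss $\mathcal B$ with probability at most $e^{-N_{\rm s}\beta_0}\le\beta$. ∎

**Theorem 1 (Exponents above capacity are achievable).** For every $\Gamma>1$ and $r>\mathsf C$, there is an $(\mathbb S,\Gamma)$-test with running time $2^{rL}\mathrm{poly}(\sigma)$.

*Proof.* Decrease $\Gamma$ to a rational number in $(1,2]$. Choose $\pi$ and $s$ with $\mathsf C_s<r$, and then $d$ with $r_0<r$. These choices do not depend on the instance. Apply Proposition 1 with $\beta=1/3$. By Lemma 1, each condition in (6) can be checked in polynomial time. ∎

The probability in Proposition 1 refers only to the random choices of the test. The property it certifies concerns every trajectory in $\mathbb P^L$.

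## V. Limits of computational approaches

### A. Main concept

We build systems that decode their own scheduling signal. An *automaton* of length $\ell$ and width $w$ consists of a probability vector $\mu\in\mathbb R^w$, a vector $\chi\in\{0,1\}^w$, and column-stochastic matrices $G_t(v)$ for $t=1,\dots,\ell$ and each letter $v$. All entries are rational. It accepts a word with probability

$$f(v_1,\dots,v_\ell)=\chi^\top G_\ell(v_\ell)\cdots G_1(v_1)\mu.$$

For the alphabet $\mathcal V$, extend $G_t$ affinely by $G_t(p)=\sum_vW(v|p)G_t(v)$. Then $f(p_1,\dots,p_\ell)$ is the acceptance probability when the automaton reads the output of the channel driven by $p$.

**Lemma 3 (Automata as LPV systems).** Given an automaton over $\mathcal V$ and a rational $\epsilon\in(0,1)$, one can construct in polynomial time a system (1) and a persistently exciting dictionary such that, for $L=\ell+3$,

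$$\big|\,\|T(p)\|-f(p_2,\dots,p_{\ell+1})\,\big|\le\epsilon\qquad\text{for all }p\in\mathbb S^L.$$

*Proof.* Let $n=(\ell+1)w+2$ and $\lambda=Ln/\epsilon$. Divide $\mathbb R^n$ into blocks $0,\dots,\ell+2$. The first and last are scalar, and the others have size $w$. Let the only nonzero blocks of $A(p)$ be

- $\lambda\mu$, from block $0$ to block $1$;
- $G_t(p)$, from block $t$ to block $t+1$, for $1\le t\le\ell$;
- $\lambda\chi^\top$, from block $\ell+1$ to block $\ell+2$.

Take $y_k=A(p_{k-1})y_{k-1}+\lambda^{-2}u_k$. The entry of $T(p)$ from block $0$ of $u_1$ to block $\ell+2$ of $y_L$ equals $f(p_2,\dots,p_{\ell+1})$. Every other entry involves at most one of the two factors $\lambda$, so it lies in $[0,1/\lambda]$. These other entries form a matrix of norm at most $Ln/\lambda=\epsilon$.

Since $b_0$ is invertible, any output sequence can be generated. Alternate zero outputs with unit vectors $e_i$. Pair each $e_i$ with each of $n_{\rm p}+1$ affinely independent vertices $\mathsf p$ of $\mathbb P$ as the simultaneous scheduling value. The regressors then include $\mathrm{col}(\lambda^2e_i,0)$ and $\mathrm{col}(*,\mathrm{col}(1,\mathsf p)\otimes e_i)$, so $\Phi$ has full row rank. ∎

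A first consequence needs no complexity hypothesis.

**Proposition 2 (Violation probabilities below capacity).** Let $0<r<\mathsf C$ and let $\epsilon\in(0,1/8)$ be rational. For all large $L$ and every probability distribution on $\mathbb S^L$, some system (1) satisfies

$$\gamma_L(\mathbb S)\le2,\qquad\Pr(\|T(p)\|>2\epsilon)\le2^{-rL},\qquad\gamma_L(\mathbb P)\ge\tfrac12-\epsilon.$$

*Proof.* Choose $r'\in(r,\mathsf C)$. By (F2), there is a code of length $\ell=L-3$ with $2^{\lfloor r'\ell\rfloor}$ messages and error probability at most $1/2$ for each. For each message $z$, take an automaton that stores the received word and accepts if it decodes to $z$.

The acceptance probabilities $f_z$ sum to one at every point of $\mathbb S^\ell$. Thus some $z$ has $\mathbb Ef_z\le2^{-\lfloor r'\ell\rfloor}$. For large $L$, Markov's inequality gives $\Pr(f_z>\epsilon)\le2^{-rL}$. On the codeword of $z$, however, $f_z\ge1/2$. Apply Lemma 3. ∎

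Conversely, suppose that $\gamma_L(\mathbb S)\le2$ and $\Pr_\pi(\|T(v)\|>2\epsilon)\le2^{-rL}$ with $r>\mathsf C_s$. Lemma 2, with $\phi(T)=\max(\|T\|-2\epsilon,0)$, gives

$$\gamma_L(\mathbb P)\le2\epsilon+2^{1-(r-\mathsf C_s)L/s}.$$

For systems of bounded gain, $\mathsf C$ is therefore the exact exponent at which a probabilistic guarantee becomes a worst-case guarantee.

### B. Optimality among all algorithms

The next lemma adapts the protocol of [16], [17].

**Lemma 4 (One-pass verifier).** Fix $K$, $c$ and $\epsilon\in(0,1)$. From an instance of $\mathrm{SAT}(K,c)$, one can construct in time $2^{O(\sqrt m\log m)}$ a binary automaton of length $\ell_0=m+O(\sqrt m\log m)$ and width $2^{O(\sqrt m\log m)}$ with the following property. If the formula is satisfiable, some word is accepted with probability one. Otherwise, every word is accepted with probability at most $\epsilon$.

*Proof.* By repeating clauses and literals, arrange the formula as a $\nu\times\nu$ array of clauses with exactly $K$ literals, where $\nu=\lceil\sqrt{cm}\rceil$. Choose a prime $q>K\nu/\epsilon$ with $q=O(\sqrt m)$.

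For an assignment $z\in\{0,1\}^m$, let $F_{jl}$ be the polynomial over $\mathbb F_q$ of degree below $\nu$ whose value at $i\in\{1,\dots,\nu\}$ is one if literal $l$ of clause $(i,j)$ is false, and zero otherwise. Put

$$H_z=\sum_{j=1}^\nu\prod_{l=1}^KF_{jl}.$$

Its degree is below $K\nu$, and $H_z(i)$ counts the violated clauses in row $i$. Since $\nu<q$, the assignment is satisfying if and only if $H_z$ vanishes at $1,\dots,\nu$.

A word consists of $z$, followed by the $K\nu$ coefficients of a polynomial $H'$, written in binary and read modulo $q$. The initial state contains a uniformly random $\omega\in\mathbb F_q$. Each $F_{jl}(\omega)$ is an affine function of $z$, so the automaton can accumulate these $K\nu$ values while reading $z$. It then stores $H'$. It accepts if $H'$ vanishes at $1,\dots,\nu$ and $H'(\omega)=H_z(\omega)$. Width $q^{2K\nu+1}$ suffices.

A satisfying $z$ with $H'=H_z$ is always accepted. If $z$ is not satisfying and $H'$ passes the first check, then $H'\ne H_z$. The second check then succeeds with probability at most $K\nu/q<\epsilon$. ∎

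**Theorem 2 (Exponents below capacity are not achievable).** Assume Hypothesis 1. For every $\Gamma>1$ and $r<\mathsf C$, no $(\mathbb S,\Gamma)$-test runs in time $2^{rL}\mathrm{poly}(\sigma)$. This holds already for multivariable systems of unrestricted dimension with $n_{\rm a}=1$, $n_{\rm b}=0$ and finite impulse response.

*Proof.* Suppose that such a test exists. We may take $r>0$. Fix a rational $r'\in(r,\mathsf C)$, and put $\gamma=1/4$ and $\epsilon=1/(8\lceil\Gamma\rceil)$. For arbitrary $K,c$, take an instance of $\mathrm{SAT}(K,c)$ and its verifier from Lemma 4.

Draw a random codebook as in (F2), with rate $r'$ and length $n_{\rm c}=\lceil\sqrt m\rceil$. Construct an automaton over $\mathcal V$ that repeatedly stores $n_{\rm c}$ letters, decodes them by maximum likelihood, and passes the resulting $\lfloor r'n_{\rm c}\rfloor$ bits to the verifier. Surplus bits of the last block are ignored. There are $O(\sqrt m)$ blocks, the length is $(1+o(1))m/r'$, and the width is $2^{o(m)}$. Lemma 3 produces, in time $2^{o(m)}$, an instance with

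$$L=(1+o(1))\,m/r',\qquad\sigma=2^{o(m)}.$$

Suppose that the formula is unsatisfiable. For every codebook, $f\le\epsilon$ on all vertex words, and hence on $\mathbb S^{L-3}$. Thus $\gamma_L(\mathbb S)\le2\epsilon\le\gamma/\Gamma$, and the test must accept.

Suppose that the formula is satisfiable. Fix a binary word that the verifier always accepts, independently of the codebook. Encoding it block by block gives a scheduling trajectory in $\mathbb P$. Averaged over codebooks, the probability that some block is decoded incorrectly is $O(\sqrt m)\,2^{-En_{\rm c}}=o(1)$. With probability $1-o(1)$ over the codebook, this trajectory therefore has $f\ge1/2$. Then $\gamma_L(\mathbb P)\ge1/2-\epsilon>\gamma$, and the test must reject.

A constant number of runs of the test thus decides satisfiability with bounded error in time $2^{(r/r'+o(1))m}$. The ratio $r/r'<1$ does not depend on $K$ or $c$, which contradicts Hypothesis 1. ∎

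Under Hypothesis 1, Theorems 1 and 2 solve the stated problem: the infimum is $\mathsf C$, for every $\Gamma>1$. If $\mathbb S=\mathbb P$, the channel is noiseless and $2^{\mathsf CL}=|\mathcal V|^L$. The exponential rate of vertex enumeration is then optimal, even if a constant-factor error in the gain is allowed.

### C. Conservatism of polynomial-time tests

Let $\mathbb P=[-1,1]$ and $\mathbb S=[-\kappa,\kappa]$, where the integer $\kappa\in[1,L]$ may now depend on $L\ge2$. Let $\pi$ be uniform on $\{\pm\kappa\}$.

**Theorem 3 (Square-root law in the horizon).** Fix $\Gamma>1$.

1. There is an $(\mathbb S,\Gamma)$-test with running time $e^{2L/\kappa^2}\mathrm{poly}(\sigma)$, uniformly in $\kappa$. This is polynomial for $\kappa\ge\sqrt{L/\log L}$.
2. For $\kappa\ge\sqrt L$, the following single matrix inequality is a deterministic polynomial-time $(\mathbb S,2)$-test:
$$(1+\kappa^{-2})^L\,\mathbb E_\pi[T(v)^\top T(v)]\preceq\gamma^2I.\tag{7}$$
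3. Assume Hypothesis 2 and allow unrestricted system dimensions. For $\kappa=\lceil\sqrt L/\log L\rceil$, no $(\mathbb S,\Gamma)$-test runs in polynomial time. For $\kappa=\lceil L^a\rceil$ with rational $a\in[0,1/2)$, none runs in time $2^{O(L^b)}\mathrm{poly}(\sigma)$ with $0<b<1-2a$.

*Proof.* Here $W(\pm\kappa|p)=(1\pm p/\kappa)/2$, so $2^{\mathsf C_2}=1+\kappa^{-2}$. Item 1 follows from Proposition 1 with $s=d=2$, after decreasing $\Gamma$ as before.

For item 2, Lemma 2 with $s=2$ and $\phi(T)=|Tu|$ shows that (7) implies $\gamma_L(\mathbb P)\le\gamma$. Conversely, $\gamma_L(\mathbb S)\le\gamma/2$ implies (7), because $(1+\kappa^{-2})^L\le e<4$.

For item 3, repeat the reduction of Theorem 2 with a repetition code. Send each verifier bit as $n_{\rm c}=2\kappa^2\lceil\log(2\ell_0)\rceil$ copies of $\pm1$, and decode by majority. By Hoeffding's inequality, all bits are correct with probability at least

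$$1-\ell_0e^{-n_{\rm c}/(2\kappa^2)}\ge1/2.$$

The decoder needs only a counter, and idle steps can pad the length to $L-3$. The reduction therefore works whenever $L/\kappa^2\ge c'm\log m$, for a constant $c'$. It gives $\sigma=\mathrm{poly}(L)\,2^{O(\sqrt m\log m)}$.

In the first case, take $L=4^{\lceil m^{2/3}\rceil}$, so that $L/\kappa^2\ge m^{4/3}$. In the second, take $L=\lceil m^t\rceil$ with a rational $t$ such that $1/(1-2a)<t<1/b$. In both cases the assumed test would solve $\mathrm{SAT}(K,c)$ in time $2^{o(m)}$. ∎

## VI. Infinite-horizon dissipativity

The preceding lower bounds use systems of large order, and Theorems 2 and 3 rely on complexity hypotheses. For criteria of finite size, such as linear matrix inequalities (LMIs), we now prove a square-root law that needs neither.

Let $\mathbb P=[-1,1]$ and write $M(p)=M_0+pM_1$. For a stable nominal system, define the time constant $\tau=1/(1-\varrho(A(0)))$.

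**Definition 2 (Finite-size criterion).** Fix the dimensions and lags in (1). A *finite-size criterion* is a semialgebraic set of pairs $(\Theta,\gamma)$, all of which satisfy $\gamma_\infty([-1,1])\le\gamma$. It has *conservatism* $\kappa(\cdot)\ge1$ if it contains every pair for which, on $[-\kappa(\tau),\kappa(\tau)]$, the system is uniformly exponentially stable and has gain at most $\gamma/2$.

By the Tarski–Seidenberg theorem, this covers every sufficient condition expressed by finitely many polynomial inequalities and real quantifiers. Examples are linear and bilinear matrix inequalities, sums of squares of fixed degree, and path-dependent storage functions of fixed memory. Conditions on dictionaries of fixed length are covered by quantifying over the dictionary.

One such criterion is the S-procedure with a matrix multiplier. Introduce the LTI system

$$\mathrm{col}(x^+,y)=M_0\,\mathrm{col}(x,u)+w,\qquad z=M_1\,\mathrm{col}(x,u),\tag{8}$$

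and ask for $X\succeq0$ and $\Lambda\succeq0$ such that, for all $x,u,w$,

$$|x^+|_X^2-|x|_X^2+|y|^2-\gamma^2|u|^2+|z|_\Lambda^2-|w|_\Lambda^2\le0.\tag{9}$$

This is an LMI. Setting $w=pz$ with $|p|\le1$ and summing over time gives $\gamma_\infty([-1,1])\le\gamma$.

**Theorem 4 (Square-root law in the time constant).**

1. Criterion (9) has conservatism $2\sqrt{n_{\rm x}\tau}$.
2. Let $n_{\rm u}=n_{\rm y}=4$, $n_{\rm a}=1$ and $n_{\rm b}=0$. If a finite-size criterion has conservatism $\kappa(\cdot)$, then $\liminf_{\tau\to\infty}\kappa(\tau)/\sqrt\tau>0$.

*Proof of item 1.* Put $\kappa=2\sqrt{n_{\rm x}\tau}$, and assume stability and gain at most $\gamma/2$ on $[-\kappa,\kappa]$.

*Step 1: a mean-square storage function.* We argue as in the stochastic bounded real lemma [22]. Let the $p_k$ be independent and uniform on $\{\pm\kappa\}$, and set

$$V_L(x)=\sup\ \mathbb E\sum_{k=1}^L\big(|y_k|^2-\tfrac12\gamma^2|u_k|^2\big),\qquad x_1=x,$$

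where $u_k$ may depend on $p_1,\dots,p_{k-1}$. Along every path, $\|y\|\le c|x|+\frac\gamma2\|u\|$ for a constant $c$. Hence $V_L(x)$ is bounded uniformly in $L$.

As a finite partial supremum of a quadratic form, $V_L$ is a quadratic form. It is nonnegative and nondecreasing in $L$, so it converges to $|x|_P^2$ with $P\succeq0$. Put $\tilde P=\mathrm{diag}(P,I)$ and $\xi=\mathrm{col}(x,u)$. The limit of the dynamic programming inequality is

$$|M_0\xi|^2_{\tilde P}+\kappa^2|M_1\xi|^2_{\tilde P}\le|x|_P^2+\tfrac12\gamma^2|u|^2.\tag{10}$$

*Step 2: gain bounds for (8).* Take zero initial state and the output $e=\mathrm{col}(y,\kappa\tilde P^{1/2}z)$. For $w=0$, summing (10) gives $\|e\|^2\le\frac12\gamma^2\|u\|^2$. For $u=0$ and a single impulse $w=\hat w$, summing (10) from the next step onward gives $\|e\|^2\le|\hat w|^2_{\tilde P}$. The latter bound extends to complex $\hat w$ by adding the real and imaginary parts.

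Let $G(\zeta)$ be the transfer matrix from $w$ to $e$ in the delay variable $\zeta$. Its entries are polynomials of degree at most $n_{\rm x}$ divided by $\prod_{i=1}^{n_{\rm x}}(1-\lambda_i\zeta)$, where the $\lambda_i$ are the eigenvalues of $A(0)$. With $\lambda_0=0$, this space has the orthonormal Takenaka–Malmquist basis [23]

$$\frac{\sqrt{1-|\lambda_i|^2}}{1-\lambda_i\zeta}\prod_{l<i}\frac{\zeta-\bar\lambda_l}{1-\lambda_l\zeta},\qquad i=0,\dots,n_{\rm x}.$$

On $|\zeta|=1$, the squared moduli sum to at most $1+n_{\rm x}(2\tau-1)\le2n_{\rm x}\tau$. By Cauchy–Schwarz, $|G(\zeta)\hat w|^2\le2n_{\rm x}\tau|\hat w|^2_{\tilde P}$. Parseval's identity, superposition and $(a+b)^2\le2a^2+2b^2$ now give

$$\|y\|^2+\kappa^2\|z\|^2_{\tilde P}\le\gamma^2\|u\|^2+\kappa^2\|w\|^2_{\tilde P}.\tag{11}$$

By causality, this also holds on every finite horizon.

*Step 3: the certificate.* Put $\Lambda=\kappa^2\tilde P$. Every state $x$ of (8) is reached from zero in one step with $w=\mathrm{col}(x,0)$. By (11), the finite-horizon suprema of $\sum(|y|^2+|z|^2_\Lambda-\gamma^2|u|^2-|w|^2_\Lambda)$ from $x$ are at most $\kappa^2|x|_P^2$. As in Step 1, they increase to a form $|x|_X^2$, which satisfies (9). ∎

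*Proof of item 2.* Let

$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad x_*=\tfrac1{\sqrt2}\,\mathrm{col}(1,0,1,0),\quad F=x_*x_*^\top+\mathrm{diag}(0,J),\quad J_\alpha=\mathrm{diag}(J,\alpha J).$$

Consider the family

$$y_k=A(p_{k-1})y_{k-1}+u_k,\qquad A(p)=I+h(F-\delta I)+p\rho J_\alpha,\tag{12}$$

with $h,\rho>0$. Let $\delta_0$ be the largest real part of an eigenvalue of $F$. Then $\delta_0<1$, because $F$ has symmetric part $x_*x_*^\top$ and $x_*$ is not an eigenvector of $F$. For fixed $\delta\in(\delta_0,1)$, the time constant depends only on $h$. It is continuous for small $h$, and $h\tau\to1/(\delta-\delta_0)$ as $h\to0$.

*Step 1: irrational $\alpha$.* Fix $\delta<1$ and sequences with $h_i\to0$ and $h_i/\rho_i\to0$. We claim that $\gamma_\infty([-1,1])=\infty$ for large $i$.

For small $t>0$, the matrix

$$\mathrm{diag}(I,e^{-tJ})\,e^{t(F-\delta I)}=I+t(x_*x_*^\top-\delta I)+O(t^2)$$

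has spectral radius above one. By Kronecker's theorem, $\{e^{\vartheta J_\alpha}:\vartheta>0\}$ is dense among the pairs of planar rotations. Hence $\varrho(e^{\vartheta J_\alpha}e^{t(F-\delta I)})>1$ for some $\vartheta>0$.

Put $n_i=\lceil\vartheta/\min(\rho_i,\sqrt{h_i})\rceil$ and $\hat p_i=\vartheta/(n_i\rho_i)\in(0,1]$. Then $n_i\to\infty$ and $n_ih_i\to0$, so

$$A(\hat p_i)^{n_i}A(0)^{\lfloor t/h_i\rfloor}\to e^{\vartheta J_\alpha}e^{t(F-\delta I)}.$$

For large $i$, repeating this schedule gives an unbounded impulse response. This proves the claim.

*Step 2: odd positive integers $\alpha$.* We claim that there are $\delta\in(\delta_0,1)$ and $c>0$ such that, for small $h$, system (12) is uniformly exponentially stable for $|p|\rho\le c\sqrt h$.

Identify $x\in\mathbb R^4$ with $(z_1,z_2)\in\mathbb C^2$, and define

$$g(x)=\frac{\operatorname{Im}(z_2\bar z_1^{\,\alpha})}{|x|^{\alpha+1}},\qquad V(x)=\ln|x|-\eta g(x).$$

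The function $g$ is invariant under nonzero real scaling and under $e^{\vartheta J_\alpha}$. On the unit sphere, therefore,

$$\nabla V\cdot x=1,\qquad\nabla V\cdot J_\alpha x=0,\qquad\nabla V\cdot Fx=(x_*^\top x)^2-\eta\,\nabla g\cdot Fx.$$

The term $(x_*^\top x)^2$ equals one only at $\pm x_*$, where $\nabla g\cdot Fx=2^{-(\alpha+1)/2}>0$. For small $\eta>0$, the maximum $\delta_1$ of $\nabla V\cdot Fx$ on the sphere is thus below one. Choose $\delta\in(\max(\delta_0,\delta_1),1)$.

For small $h$ and $|p|\rho$, Taylor's theorem and scale invariance give, uniformly in $x\ne0$,

$$V(A(p)x)-V(x)\le-(\delta-\delta_1)h+O(h^2+p^2\rho^2).$$

If $|p|\rho\le c\sqrt h$ with $c$ and $h$ small, the right side is at most $-(\delta-\delta_1)h/2$. Since $V-\ln|x|$ is bounded, the claim follows.

*Step 3: the contradiction.* Let $\mathcal I$ be the set of real $\alpha$ for which there is a $\delta\in(\delta_0,1)$ with the following property: for every $\epsilon>0$, the criterion accepts (12) for some $h,\rho,\gamma>0$ with $h<\epsilon$ and $h<\epsilon\rho$. By the Tarski–Seidenberg theorem, $\mathcal I$ is semialgebraic. By Step 1, it contains no irrational number.

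Suppose that $\kappa(\tau_i)/\sqrt{\tau_i}\to0$ for some sequence $\tau_i\to\infty$. For an odd positive $\alpha$, take $\delta$ and $c$ from Step 2. For large $i$, choose $h_i\to0$ giving the time constant $\tau_i$, and put $\rho_i=c\sqrt{h_i}/\kappa(\tau_i)$.

The resulting system is uniformly exponentially stable on $[-\kappa(\tau_i),\kappa(\tau_i)]$, so it is accepted for large $\gamma$. Moreover, $h_i/\rho_i=\sqrt{h_i}\,\kappa(\tau_i)/c\to0$. Thus $\mathcal I$ contains every odd positive integer. An infinite semialgebraic subset of $\mathbb R$ contains an interval, and hence an irrational number. This is a contradiction. ∎

In particular, no LMI condition of fixed size has bounded conservatism on all fourth-order systems with one scheduling variable. A more elaborate condition can improve the constant in Theorem 4, but not the exponent.

## VII. Examples

### A. Example I: One scheduling variable

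For $\mathbb P=[-1,1]$ and $\mathbb S=[-\kappa,\kappa]$, the scheduling channel is binary symmetric. With $h_2$ the binary entropy,

$$\mathsf C=1-h_2\!\left(\frac{1-1/\kappa}{2}\right).$$

| Enlargement $\kappa$ | 1 | 1.1 | 1.25 | 2 | 5 |
|---|---|---|---|---|---|
| Exponent $\mathsf C$ | 1 | 0.733 | 0.531 | 0.189 | 0.029 |

A reserve of 25% in the scheduling range almost halves the exponent of vertex enumeration. These figures are asymptotic, and the polynomial factor in our construction grows as $r$ approaches $\mathsf C$.

### B. Example II: Why the moment check is needed

Take the width-two automaton that accepts only the word $(\kappa,\dots,\kappa)$, so that $f(p)=2^{-\ell}\prod_k(1+p_k/\kappa)$. Apply Lemma 3 with $\epsilon=2^{-\ell-2}$ and multiply $b_0$ by $2^{\ell+1}$.

The gain along $p=0$ is then at least $3/2$. Yet the gain is at most $1/2$ on all but a fraction $2^{-\ell}$ of the vertex trajectories. With $\gamma=1$ and $\Gamma=2$, uniform sampling alone needs order $2^L$ draws to detect the failure, whatever the value of $\kappa$. Condition (6a) rejects this system for large $L$, because its left side is at least $2^{(2d-1)\ell}$ and its right side is $O(L^2)$.

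## VIII. Conclusions and future work

For the systems considered, a finite-horizon gain bound can be verified with prescribed conservatism at any exponent above the capacity of the scheduling channel. Under randomized SETH, no smaller exponent is possible for systems of unrestricted order. For scalar scheduling, polynomial-time tests lose a factor of about $\sqrt L$ under the randomized exponential time hypothesis. Finite-size infinite-horizon criteria lose order $\sqrt\tau$ unconditionally, already with four states. Simple matrix inequalities attain both square-root exponents.

The capacity lower bound uses that the enclosing set is a simplex, and the finite-horizon lower bounds do not apply to a fixed system order. Other enclosing polytopes, rate bounds, noisy data, plain passivity and a deterministic version of Theorem 1 are left for future work.
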